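\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\setb}{\mathcal{B}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\sets}{\mathcal{S}}
\newcommand{\setv}{\mathcal{V}}
\newcommand{\setx}{\mathcal{X}}
\newcommand{\field}{\mathbb{F}}
\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\idop}{\mathbb{D}}
\DeclareMathOperator{\miop}{\mathbb{I}}
\newcommand{\hb}{\mathbb{H}_2}
\newcommand{\rcode}{R_\textnormal{c}}
\newcommand{\rtrans}{R_\textnormal{tx}}
\newcommand{\rps}{R_\textnormal{ps}}
\newcommand{\tcode}{T_\textnormal{c}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Beyond the Achievable Code Rate: Probabilistic Shaping on Erasure Channels}
\author{Claude}
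\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In layered probabilistic shaping, the transmitter uses a shaped subset of a coset code and the receiver maximizes a symbolwise metric over the whole code. Known schemes spend $\entop(X|Y)$ bits of redundancy per symbol. On the $M$-ary erasure channel with erasure probability $\epsilon\leq1/2$, the resulting tradeoff between transmission rate and code rate is shown to be optimal. For $\epsilon>1/2$, it can be improved, already for $M=2$. For large prime $M$, the optimal tradeoff is determined to first order in $\log M$: a fraction $1-o(1)$ of capacity is reached at code rate $\epsilon\log M$, whereas the known achievable code rate is $(1-\epsilon)\log M$. For binary codes, the rate can grow only by a factor logarithmic in $1/(1-\epsilon)$. The exact asymptotic factor is found for long labels, high erasure probability, and high code rate.
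\end{abstract}

\section{Introduction}

Probabilistic shaping (PS) is usually placed on top of a linear forward error correcting (FEC) code whose decoder knows the shaping only through a symbolwise metric \cite{bss}. Such a layered scheme has two rates, the transmission rate and the larger FEC code rate. B\"ocherer \cite{boc} introduced \emph{achievable code rates} to describe the second one. With the posterior metric, he showed that the mutual information $\miop(X;Y)$ is approached at code rate
\begin{align}
\tcode=\log|\setx|-\entop(X|Y).\label{eq:tc}
\end{align}
Later work added error exponents, other proofs, and linear encoders \cite{amjad,gultekin,llps,mb}. In particular, Merhav and B\"ocherer \cite{mb} showed that random coset codes attain the random coding exponent of constant composition codes. To our knowledge, no layered scheme with less redundancy than $\entop(X|Y)$ has been proposed. Structured codes are known to improve on random codes for suboptimal metrics \cite{lapidoth}, but \eqref{eq:tc} already uses the best metric, and it coincides with the Slepian--Wolf limit \cite{sw}.

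In this work, we ask how large the code rate can really be. On the $M$-ary erasure channel with erasure probability $\epsilon$, we find the following.
\begin{itemize}
\item For $\epsilon\leq1/2$, no coset code, shaping set, or metric improves on \cite{boc}.
\item For $\epsilon>1/2$ and large prime $M$, one parity symbol per information symbol is asymptotically necessary and sufficient. For instance, a code of relative rate $0.99$ corrects $99\%$ erasures while carrying almost the capacity, and it does so with the decoder of \cite{boc}. The relative code rate given by \eqref{eq:tc} is about $0.01$.
\item Binary codes also improve on \cite{boc} for every $\epsilon>1/2$, but at most by a logarithmic factor. We determine this factor in an asymptotic regime.
\end{itemize}
We also bound the redundancy from below for every memoryless channel.

Our tools come from additive combinatorics. The prime field construction extends Behrend's sphere argument \cite{behrend} from a repetition code to a maximum distance separable (MDS) code. Vrana and Christandl \cite{vc} used a related combination of a quadratic form and rational vectors in general position for entanglement distillation. For binary codes, we use the polynomial method \cite{clp,eg,tao} and the colored sum-free sets of Lov\'asz and Sauermann \cite{ls}.

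Section~\ref{sec:pre} collects notation and two quoted lemmas, and Section~\ref{sec:model} describes the transceiver. The results are stated in Section~\ref{sec:results}, illustrated in Section~\ref{sec:examples}, and proven in Section~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}
Logarithms have base $2$. We write $\entop$, $\miop$, $\idop$ for entropy, mutual information, and divergence, and $\hb$ for the binary entropy function. We set $\bar{\mathbb H}_2(u)=\hb(\min\{u,1/2\})$ and use the standard bound
\begin{align}
\sum_{i\leq ud}\binom{d}{i}\leq 2^{d\,\bar{\mathbb H}_2(u)}.\label{eq:binom}
\end{align}
The restriction of a sequence $x$ to an index set $J$ is $x_J$. A sequence is \emph{letter-typical} for $P_X$ if the frequency of each letter $a$ is within a factor $1\pm\delta$ of $P_X(a)$, for a small $\delta>0$.

\subsection{Channels}
We consider memoryless channels $p_{Y|X}$ with input alphabet $\setx=\field^m$, where $\field$ is a prime field, and we set $M=|\setx|$. Throughout, $0<\epsilon<1$ and
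\begin{align}
\gamma=1-\epsilon.
\end{align}
A channel has \emph{outage probability} $\epsilon$ if $p_{Y|X}(y|a)=\epsilon p_0(y)+\gamma p_1(y|a)$ for some distribution $p_0$ and some channel $p_1$. The main instance is the \emph{erasure channel}, which outputs $\bot$ with probability $\epsilon$ and its input otherwise. It has
\begin{align}
\miop(X;Y)=\gamma\entop(X),\qquad\entop(X|Y)=\epsilon\entop(X)\label{eq:erasure}
\end{align}
and capacity $\gamma\log M$.

\subsection{Slice Rank and Sum-Free Sets}
\begin{lemma}[Tao \cite{tao}, see also \cite{blasiak}]\label{lem:slice}
Let $\sets$ be finite and $N\geq2$. Suppose the indicator of $x^{(1)}=\dotsb=x^{(N)}$ on $\sets^N$ is, over some field, a sum of $s$ terms, each a function of one argument times a function of the other arguments. Then $|\sets|\leq s$.
\end{lemma}

\begin{lemma}[{Lov\'asz and Sauermann \cite[Theorem~1.3]{ls}}]\label{lem:sumfree}
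Fix $K\geq3$. As $d\to\infty$, there are vectors $z_{l,i}\in\field_2^d$, $1\leq l\leq K$, $1\leq i\leq L$, with $\log L=d\,\hb(1/K)-O(\sqrt d)$, such that
\begin{align}
z_{1,i_1}+\dotsb+z_{K,i_K}=0\quad\Leftrightarrow\quad i_1=\dotsb=i_K.\label{eq:sumfree}
\end{align}
\end{lemma}
The constant $\Gamma_{2,K}=\min_{0<u<1}(1+u)u^{-1/K}$ of \cite{ls} equals $2^{\hb(1/K)}$. By \eqref{eq:sumfree}, the vectors $z_{l,1},\dotsc,z_{l,L}$ are distinct for each $l$.

\section{Layered Probabilistic Shaping}
\label{sec:model}
A scheme of length $n$ has the following parts.
\begin{itemize}
\item \emph{FEC code:} The code is a coset $\setc=\{x\in\setx^n\colon\Lambda x=\sigma\}$, where $\Lambda$ is $\field$-linear. Its \emph{code rate} is $\rcode=\frac1n\log|\setc|$ and its \emph{redundancy} is $\log M-\rcode$.
\item \emph{Encoding:} The transmitted word $X^n$ is uniform on a \emph{shaping set} $\sets\subseteq\setc$. The \emph{transmission rate} is $\rtrans=\frac1n\log|\sets|$.
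\item \emph{Decoding:} The receiver has a non-negative metric $q$, which may depend on $n$. It maximizes $\prod_{i=1}^nq(x_i,Y_i)$ over all $x\in\setc$, without testing membership in $\sets$.
\item \emph{Decoding error:} $P_e$ is the probability that $X^n$ is not the unique maximizer. Breaking ties at random would change $P_e$ by at most a factor of two.
\end{itemize}
A pair $(R,r)$ is \emph{achievable} if there are schemes with $n\to\infty$ and $P_e\to0$ whose transmission rates have limit inferior at least $R$ and whose redundancies have limit superior at most $r$. The achievable pairs form a closed set. We denote the largest achievable $R$ by $R^*(r)$, and we normalize it as
\begin{align}
F_M(\rho)=\frac{R^*(\rho\log M)}{\log M}.
\end{align}
Thus, $\rho$ is the fraction of parity symbols and $1-\rho$ is the relative code rate.

\begin{remark}
The conditions of \cite{boc} are $\rtrans<\entop(X)-r$ and that $r$ exceeds the \emph{uncertainty} of the metric, which is at least $\entop(X|Y)$. Optimized over the input distribution and the metric, they give
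\begin{align}
\rps(r)=\max\{\miop(X;Y)\colon\entop(X|Y)\leq r\}.
\end{align}
By \eqref{eq:erasure}, the erasure channel has
\begin{align}
\rps(r)=\min\Bigl\{\gamma\log M,\ \frac{\gamma}{\epsilon}\,r\Bigr\}.\label{eq:rps}
\end{align}
\end{remark}

\begin{remark}
Linearity is what makes the question meaningful. An arbitrary code can be padded with words that the metric never selects, which raises its rate for free. The results of \cite{boc} are stated there to hold for linear codes as well, and \cite{mb} analyzes the coset version.
\end{remark}

\section{Main Results}
\label{sec:results}

\subsection{Achievable Rates with Inner Checks}
All our constructions place a few designed checks on short blocks and add random checks on top.

\begin{proposition}\label{prop:inner}
Consider any memoryless channel. Let $w$ be a distribution on $\setx$ with support $\setb$, let $\varphi$ be an $\field$-linear map on $\setx^b$, and let $\sigma_0\in\varphi(\setb^b)$. Let $X^b$ have the distribution $\mu$ obtained by conditioning the product distribution $w^b$ on $\varphi(X^b)=\sigma_0$. Then
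\begin{align}
R=\frac{\miop(X^b;Y^b)}{b},\qquad r=\frac{\log|\varphi(\setb^b)|+\entop(X^b|Y^b)}{b}\label{eq:inner}
\end{align}
is achievable with the metric $q(a,y)=w(a)p_{Y|X}(y|a)$. The transmitted words can be taken letter-typical for the average $P_X$ of the $b$ marginals of $\mu$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof inner}.
\end{proof}
The choice $b=1$, $\varphi=0$ gives $R^*\geq\rps$. We improve on this with checks that remove more uncertainty than they cost.

\begin{example}
Let $M=7$, $b=7$, and let $w$ be uniform on $\{0,1\}$. The single check $x_1+\dotsb+x_7=0$ forces seven equal symbols, so it does the work of six checks. On the erasure channel with $\epsilon=0.95$, we get $R=(1-\epsilon^7)/7\approx0.0431$ and $r=(\log7+\epsilon^7)/7\approx0.501$. In comparison, $\rps(r)\approx0.0264$.
\end{example}

\subsection{Lower Bounds on the Redundancy}
\begin{proposition}\label{prop:converse}
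(a) For a memoryless channel with capacity $C$, let $\eta$ be the supremum of $\miop(X;Y)/\entop(X)$ over all non-constant inputs. Then
\begin{align}
R^*(r)\leq r+\eta C.
\end{align}
(b) For a channel with outage probability $\epsilon$,
\begin{align}
R^*(r)\leq r\max\Bigl\{1,\frac{\gamma}{\epsilon}\Bigr\}.\label{eq:converse}
\end{align}
In particular, the erasure channel with $\epsilon\leq1/2$ has $R^*(r)=\rps(r)$ for all $M$ and $r$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof converse}.
\end{proof}
By (a), reaching capacity always takes redundancy at least $(1-\eta)C$. On a very noisy channel, this is close to $C$ and may be far below $\entop(X|Y)$. The next result shows that the smaller value can be the true one.

\subsection{Prime Alphabets}
\begin{proposition}\label{prop:prime}
For the erasure channel with $\epsilon>1/2$ and every $\rho>0$,
\begin{align}
\lim_{M\to\infty,\ M\textnormal{ prime}}F_M(\rho)=\min\{\gamma,\rho\}.\label{eq:prime}
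\end{align}
The limit is reached with code words that are letter-typical for some $P_X$ and with the posterior metric $q=P_{X|Y}$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof prime}.
\end{proof}

\subsubsection*{Discussion}
By \eqref{eq:converse} and \eqref{eq:prime}, the largest relative code rate at which a fraction $1-o(1)$ of capacity can be transmitted tends to
\begin{align}
\max\{\epsilon,1-\epsilon\}.
\end{align}
Any input with $\miop(X;Y)=(\gamma-o(1))\log M$ has $\entop(X)=(1-o(1))\log M$ by \eqref{eq:erasure}, so \eqref{eq:tc} gives $1-\epsilon+o(1)$. The difference is $2\epsilon-1$ for $\epsilon>1/2$. Hence the achievable code rate can fall short of the true limit by almost all of $\log M$, the largest amount possible.

There is no conflict with the Slepian--Wolf converse, which concerns the coset of a random word. For $\rho=\gamma$, an average coset contains about $M^{n\epsilon}$ letter-typical words. Our coset contains at most $M^{n\gamma}$, and they form a good erasure code.

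\subsection{Binary Codes}
Now let $\field=\field_2$, so that each symbol is an $m$-bit label and $M=2^m$. Here \eqref{eq:prime} fails.

\begin{proposition}\label{prop:binary converse}
For the erasure channel with $\gamma\leq1/N$, where $N\geq2$ is an integer, and for all $m$ and $\rho$,
\begin{align}
F_{2^m}(\rho)\leq\min\Bigl\{\rho\,\hb\Bigl(\frac1N\Bigr),\ \frac1N\,\bar{\mathbb H}_2(\rho)\Bigr\}.\label{eq:binary converse}
\end{align}
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof binary converse}.
\end{proof}

\begin{proposition}\label{prop:binary}
For the erasure channel, integers $K\geq3$, $s\geq1$, and $b_0=1+s(K-1)$,
\begin{align}
\liminf_{m\to\infty}F_{2^m}(\rho)\geq\hb\Bigl(\frac1K\Bigr)(1-\epsilon^{b_0})\min\Bigl\{\frac1{b_0},\frac{\rho}{s+\hb(1/K)}\Bigr\}.\label{eq:binary}
\end{align}
As $u=\max\{\gamma,\rho\}\to0$, both $\liminf_mF_{2^m}(\rho)$ and $\limsup_mF_{2^m}(\rho)$ equal
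\begin{align}
(1+o(1))\,\gamma\rho\log\frac1u.\label{eq:binary limit}
\end{align}
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof binary}.
\end{proof}
For small $u$, the normalized rate \eqref{eq:rps} is about $\gamma\rho$. In the large alphabet limit, it can thus be improved by a factor of about $1/u$ over prime fields and about $\log(1/u)$ with binary codes, and by no more.

The threshold $\epsilon=1/2$ is not an effect of large alphabets.

\begin{proposition}\label{prop:bec}
Consider the binary erasure channel, $M=2$.

(a) If $\epsilon>1/2$, then $R^*(r)>\rps(r)$ for all $0<r<\epsilon\,\hb\bigl(\frac1{2\epsilon}\bigr)$. Hence $R^*=\rps$ holds at all redundancies if and only if $\epsilon\leq1/2$.

(b) As $\gamma\to0$, the largest number of data bits per parity check is
\begin{align}
\sup_{r>0}\frac{R^*(r)}{r}=(1+o(1))\,\gamma\log\frac1\gamma,
\end{align}
whereas $\sup_{r>0}\rps(r)/r=(1+o(1))\gamma$.
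\end{proposition}
\begin{proof}
See Section~\ref{sec:proof bec}.
\end{proof}

\begin{remark}
For a fixed alphabet and $\epsilon>1/2$, we do not determine $R^*$, and we do not claim a gain at exactly the capacity. The construction for Proposition~\ref{prop:bec}(b) has a very low rate. None of our results addresses complexity.
\end{remark}

\section{Code Rate Assessment: Examples}
\label{sec:examples}

\subsection{Binary Codes of a Given Rate}
Let $\rho=1/(K-1)$. In \eqref{eq:binary}, divide by $\gamma$, let $\gamma\to0$, and then let $s\to\infty$. This shows that the fraction $\hb(1/K)$ of capacity is achievable for long labels and high erasure probability. In the same limit, \eqref{eq:binary converse} bounds the fraction by $\hb(\rho)$, and \eqref{eq:rps} gives $\rho$. The table lists these fractions of capacity.
\begin{center}
\begin{tabular}{cccc}
\toprule
binary code rate & random coding \eqref{eq:rps} & achievable \eqref{eq:binary} & upper bound \eqref{eq:binary converse}\\
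\midrule
$1/2$ & $0.500$ & $0.918$ & $1$\\
$2/3$ & $0.333$ & $0.811$ & $0.919$\\
$9/10$ & $0.100$ & $0.439$ & $0.469$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Gaussian Channel with On-Off Fading}
\label{sec:gauss}
Let $Y=(A,AX+Z)$, where $Z$ is standard Gaussian and the independent gain $A\in\{0,1\}$ is zero with probability $\epsilon>1/2$. Let $X$ be an $M$-ary amplitude shift keying symbol with spacing $\log M$, labeled by the prime field of size $M$. The power is at most $P=(M\log M)^2/4$, and the capacity at this power is $\frac\gamma2\log(1+P)=(\gamma+o(1))\log M$.

This channel has outage probability $\epsilon$, so $F_M(\rho)\leq\min\{\gamma,\rho\}$. Hard decisions on unfaded symbols are correct with probability tending to one. The construction in Section~\ref{sec:proof prime} therefore applies with the metric of Proposition~\ref{prop:inner}, and \eqref{eq:prime} holds here too. Since $\miop(X;Y)\leq\gamma\entop(X)$ and $\entop(X|Y)\geq\epsilon\entop(X)$, we still have $\rps(r)\leq\gamma r/\epsilon$. The capacity pre-log is thus reached with a fraction $\gamma$ of parity symbols instead of $\epsilon$.

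\section{Proofs}
\label{sec:proofs}

\subsection{Achievable Rates with Inner Checks}
\label{sec:proof inner}
Let $n=b\ell$, write $x\in\setx^n$ as blocks $x(1),\dotsc,x(\ell)$, and set $\Sigma=\varphi(\setb^b)$ and $U=\entop(X^b|Y^b)$. Fix $\delta>0$.

\emph{Inner checks.} Let $t_1$ be the least integer with $|\field|^{t_1}\geq|\Sigma|^\ell$. A uniformly random linear map into $\field^{t_1}$ sends a given nonzero vector to zero with probability $|\field|^{-t_1}$. The set $(\Sigma-\sigma_0)^\ell$ has $|\Sigma|^\ell-1$ nonzero elements, so some linear map $\Psi$ sends none of them to zero. Define
\begin{align}
\setc_1=\bigl\{x\colon\Psi\bigl(\varphi(x(1))-\sigma_0,\dotsc,\varphi(x(\ell))-\sigma_0\bigr)=0\bigr\}.
\end{align}
Then $\setc_1\cap\setb^n$ is the support of $\mu^\ell$, and words outside $\setb^n$ have metric zero. On $\setc_1$, the metric is therefore proportional to the posterior probability $P(x|y)$ for the prior $\mu^\ell$.

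\emph{Random checks.} Let $t_2$ be the least integer with $|\field|^{t_2}\geq2^{\ell(U+2\delta)}$, and let $\Gamma\colon\setx^n\to\field^{t_2}$ be a uniformly random linear map. Draw $X^n\sim\mu^\ell$ and decode in the coset $\{x\in\setc_1\colon\Gamma x=\Gamma X^n\}$. By the law of large numbers, $P(X^n|Y^n)\geq2^{-\ell(U+\delta)}$ with probability tending to one. In that case, at most $2^{\ell(U+\delta)}$ other words of $\setc_1$ score at least as high as $X^n$, and each lies in the coset with probability $|\field|^{-t_2}$. So we can fix $\Gamma$ with average error probability $e_\ell\to0$.

\emph{Shaping set.} Call a word $x$ in the support of $\mu^\ell$ \emph{good} if
\begin{itemize}
\item it is letter-typical for $P_X$,
\item $\mu^\ell(x)\leq2^{-\ell(\entop(X^b)-\delta)}$, and
\item its error probability in its own coset is at most $\sqrt{e_\ell}$.
\end{itemize}
The good words have probability tending to one, so for large $\ell$ there are at least $\frac12 2^{\ell(\entop(X^b)-\delta)}$ of them. One coset contains at least a fraction $|\field|^{-t_2}$ of the good words. Take this coset as $\setc$ and its good words as $\sets$. Then
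\begin{align}
\rtrans\geq\frac{\miop(X^b;Y^b)-3\delta}{b}-o(1),\qquad\log M-\rcode\leq\frac{\log|\Sigma|+U+2\delta}{b}+o(1).
\end{align}
Letting $\delta\to0$ proves Proposition~\ref{prop:inner}.

\subsection{Lower Bounds on the Redundancy}
\label{sec:proof converse}
Consider a scheme with redundancy $r$, so that $\Lambda$ takes $2^{nr}$ values. For $E\subseteq\{1,\dotsc,n\}$, let $\Lambda x_E$ be the syndrome of $x_E$ padded with zeros.

Suppose decoding succeeds. Then $X_E$ is the unique maximizer of $\prod_{i\in E}q(z_i,Y_i)$ among all $z_E$ with $\Lambda z_E=\Lambda X_E$. Otherwise, replacing $X_E$ by $z_E$ would give another code word whose metric is at least as large. Thus, for any random set $E$, the triple $(E,Y_E,\Lambda X_E)$ determines $X_E$ with probability at least $1-P_e$. With $\Delta=1+nP_e\log M$, Fano's inequality gives
\begin{align}
\entop(X_E|Y_E,E)\leq nr+\Delta,\qquad n\rtrans\leq\miop(X^n;Y^n)+\Delta.\label{eq:fano}
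\end{align}
Let $J_t$ contain each position independently with probability $t$, independently of $X^n$, and define $g(t)=\entop(X_{J_t}|J_t)$.

\emph{Part (a).} We first show $\miop(X^n;Y^n)\leq g(\eta)$ by the usual comparison with an erasure channel, see, e.g., \cite{pw}. Let $V$ collect the outputs at all positions other than $i$. Then
\begin{align}
\miop(X^n;V,Y_i)=\miop(X^n;V)+\miop(X_i;Y_i|V)\leq\miop(X^n;V)+\eta\entop(X_i|V).
\end{align}
The right-hand side is the mutual information when position $i$ uses an erasure channel with erasure probability $1-\eta$. Replacing the positions one at a time proves the claim. Now take $E=J_\eta$, independent of $(X^n,Y^n)$. By \eqref{eq:fano},
\begin{align}
n\rtrans\leq g(\eta)+\Delta=\entop(X_E|Y_E,E)+\miop(X_E;Y_E|E)+\Delta\leq nr+n\eta C+2\Delta.
\end{align}

\emph{Part (b).} For $s\leq t$, obtain $J_s$ from $J_t$ by keeping each element with probability $s/t$. For fixed sets, the chain rule gives
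\begin{align}
\entop(X_{J_s})\geq\sum_{i\in J_s}\entop\bigl(X_i\big|X_{J_t\cap\{1,\dotsc,i-1\}}\bigr).
\end{align}
Averaging yields $\frac stg(t)\leq g(s)\leq g(t)$, a form of Han's inequality. In particular,
\begin{align}
g(\gamma)\leq\max\{1,\gamma/\epsilon\}\,g(\epsilon).\label{eq:han}
\end{align}
Let $E$ be the set of positions where the channel uses $p_0$. The pair $(E,Y_E)$ is independent of $X^n$, so \eqref{eq:fano} gives $g(\epsilon)\leq nr+\Delta$. The output depends on $X^n$ only through the symbols outside $E$, so $n\rtrans\leq g(\gamma)+\Delta$. With \eqref{eq:han} and $\Delta/n\to0$, we obtain \eqref{eq:converse}.

For the erasure channel with $\epsilon\leq1/2$, \eqref{eq:converse} and the capacity bound together match \eqref{eq:rps}. This proves Proposition~\ref{prop:converse}.

\subsection{Prime Alphabets}
\label{sec:proof prime}
The upper bound in \eqref{eq:prime} follows from \eqref{eq:converse} and the capacity. For the lower bound, fix integers $b,k$ with $2\leq k<\gamma b$, so that $b-k>k$. We build an MDS code of length $b$ and dimension $k$ that is enforced by $k$ checks instead of $b-k$.

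\emph{Step 1: a matrix.} There are a positive integer $D$ and an integer $(b-k)\times k$ matrix $G$ with
\begin{align}
G^TG=D^2I\label{eq:orth}
\end{align}
whose square submatrices are all nonsingular. Indeed, the Cayley map $S\mapsto(I-S)(I+S)^{-1}$ sends the skew-symmetric matrices onto a dense subset of $SO(b-k)$. Each minor is nonzero at some signed permutation matrix in $SO(b-k)$, so it is a nonzero rational function of $S$. Hence some rational $S$ makes all minors nonzero. Keep $k$ columns of its image and clear denominators.

Define
\begin{align}
\tilde G=\begin{pmatrix}I\\G\end{pmatrix},\qquad A=\begin{pmatrix}-D^2I&G^T\end{pmatrix}.
\end{align}
Any $k$ rows of $\tilde G$ are linearly independent, and $A\tilde G=0$. The columns $a_1,\dotsc,a_b\in\mathbb Z^k$ of $A$ are nonzero and distinct, because $k\geq2$ and the minors of $G$ of orders one and two are nonzero.

\emph{Step 2: spheres.} Fix $d$ and let $L$ be large. Consider the $L^{kd}$ matrices $V=\tilde GU$ with $U\in\{0,\dotsc,L-1\}^{k\times d}$. Their entries are at most $c_0L$ in absolute value, where $c_0$ depends only on $G$. Classify them by the squared Euclidean norms $(\nu_1,\dotsc,\nu_b)$ of their rows, and let $\setv$ be a largest class. Then
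\begin{align}
\frac{L^{kd}}{(dc_0^2L^2+1)^b}\leq|\setv|\leq L^{kd}.\label{eq:size}
\end{align}
Let $\setb_j\subset\mathbb Z^d$ be the set of $j$th rows of the matrices in $\setv$. We claim that
\begin{align}
\text{if row $j$ of $V$ lies in $\setb_j$ for all $j$, and $AV=0$, then $V\in\setv$.}\label{eq:claim}
\end{align}
Split $V$ into its first $k$ rows $U$ and the remaining rows $V'$. The condition $AV=0$ reads $G^TV'=D^2U$. In the Frobenius norm, \eqref{eq:orth} gives
\begin{align}
\|V'-GU\|^2&=\|V'\|^2-2\langle G^TV',U\rangle+D^2\|U\|^2\\
&=\|V'\|^2-D^2\|U\|^2=\sum_{j>k}\nu_j-D^2\sum_{j\leq k}\nu_j.
\end{align}
The last expression is the same for all $V$ considered in \eqref{eq:claim}, and it is zero for the members of $\setv$. So $V'=GU$, which proves \eqref{eq:claim}.

\emph{Step 3: one alphabet for all positions.} The metric must not depend on the position, so we attach tags. With the unit vectors $e_j\in\mathbb Z^b$, let
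\begin{align}
\tilde\setb=\bigcup_{j=1}^b\setb_j\times\{e_j\}\subset\mathbb Z^{d+b}.
\end{align}
For matrices $\tilde V$ with $b$ rows from $\tilde\setb$, consider the equation
\begin{align}
A\tilde V=\begin{pmatrix}0&A\end{pmatrix}.\label{eq:tagged}
\end{align}
If row $j$ has tag $e_{\pi(j)}$, the last $b$ columns of \eqref{eq:tagged} state that $\sum_{j\colon\pi(j)=i}a_j=a_i$ for all $i$. As $a_i\neq0$, the map $\pi$ is onto and hence a permutation. As the $a_i$ are distinct, $\pi$ is the identity. By \eqref{eq:claim}, the solutions of \eqref{eq:tagged} are exactly the matrices $(V\ \ I)$ with $V\in\setv$.

\emph{Step 4: embedding in the field.} Choose an integer $c_1$, depending only on $G$, such that with $Q=c_1L$, all entries of the following are smaller than $Q$ in absolute value: differences of two elements of $\tilde\setb$, and $A\tilde V-(0\ \ A)$ for any $\tilde V$ with rows from $\tilde\setb$. Set
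\begin{align}
\lambda=\min\{1,\rho/\gamma\},\qquad L=\bigl\lfloor M^{\lambda/(d+b)}/c_1\bigr\rfloor,\qquad\psi(v)=\sum_{i=1}^{d+b}v_iQ^{i-1}\bmod M.
\end{align}
The map $\psi$ is additive. If all $|v_i|<Q$ and $\psi(v)=0$, then $v=0$. To see this, note that the integer $\sum_iv_iQ^{i-1}$ is smaller than $Q^{d+b}\leq M$ in absolute value, so it is zero. Its lowest nonzero digit would then be a multiple of $Q$.

Let $\setb=\psi(\tilde\setb)$ and $\varphi(x)=Ax\bmod M$, and let $\sigma_0$ be the image under $\psi$ of the rows of $(0\ \ A)$. By the choice of $c_1$, $\psi$ is injective on $\tilde\setb$, and for $x\in\setb^b$, the equation $\varphi(x)=\sigma_0$ is equivalent to \eqref{eq:tagged}. Moreover,
\begin{align}
|\varphi(\setb^b)|\leq(2Q)^{k(d+b)}\leq2^{k(d+b)}M^{\lambda k}.\label{eq:syndromes}
\end{align}

\emph{Step 5: rates.} Apply Proposition~\ref{prop:inner} with $w$ uniform on $\setb$. Then $\mu$ is uniform on $|\setv|$ words, and any $k$ symbols determine the word. Let $\beta$ be the probability that fewer than $k$ of $b$ symbols are unerased. By Fano's inequality,
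\begin{align}
\entop(X^b|Y^b)\leq1+\beta\log|\setv|.\label{eq:residual}
\end{align}
For the channel of Section~\ref{sec:gauss}, the same holds with $\beta+o(1)$ in place of $\beta$. Inserting \eqref{eq:size}, \eqref{eq:syndromes}, and \eqref{eq:residual} into \eqref{eq:inner}, we find for fixed $b,k,d$ and $M\to\infty$ that
\begin{align}
\frac R{\log M}\geq\lambda(1-\beta)\frac{kd-2b}{b(d+b)}-o(1),\qquad\frac r{\log M}\leq\lambda(1+\beta)\frac kb+o(1).
\end{align}
Take $k=\lfloor\gamma'b\rfloor$ with $0<\gamma'<\gamma$. Then $\beta\to0$ as $b\to\infty$, so for large $b$ and $M$ we have $r/\log M\leq\lambda\gamma\leq\rho$. Letting $M\to\infty$, $d\to\infty$, $b\to\infty$, and $\gamma'\to\gamma$, in this order, gives $\liminf F_M(\rho)\geq\lambda\gamma=\min\{\gamma,\rho\}$.

Finally, on the erasure channel, the metric we used has the same value for all words of $\setb^n$ that agree with the unerased symbols. Decoding succeeds exactly when $\setc$ contains only one such word. The distribution $P_X$ has support $\setb$, so the posterior metric is positive on the same words and succeeds as well. This proves Proposition~\ref{prop:prime}.

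\subsection{Upper Bound for Binary Codes}
\label{sec:proof binary converse}
We show that every reliable scheme contains a large colored sum-free set. Consider schemes with $P_e\to0$ and $t$ independent binary checks, so that the redundancy is $t/n$.

Call $x\in\setc$ \emph{decodable from} $J$ if it is the unique maximizer of $\prod_{i\notin J}q(z_i,\bot)$ among the code words $z$ with $z_J=x_J$. Successful decoding with unerased set $J$ implies this property. The property is preserved when $J$ grows, because a competitor for the larger set is also a competitor for $J$.

Assign the positions independently and uniformly to $N$ parts $J_1,\dotsc,J_N$. Since $\gamma\leq1/N$, the word $X^n$ is decodable from all $N$ parts with probability at least $1-NP_e$. For large $n$, we can therefore fix a partition with $|J_l|\leq n/N+n^{2/3}$ for all $l$, such that at least half of $\sets$ is decodable from every part. Among these words, keep a largest set $\sets'$ whose members have the same type on $J_l$, for each $l$. Then
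\begin{align}
|\sets'|\geq\tfrac12(n+1)^{-MN}|\sets|.\label{eq:subset}
\end{align}

For $x^{(1)},\dotsc,x^{(N)}\in\sets'$, let $z$ be the word that equals $x^{(l)}$ on $J_l$ for each $l$. Suppose $z\in\setc$. Then $z$ agrees with $x^{(l)}$ on $J_l$ and has the same type outside $J_l$, so it ties with $x^{(l)}$. Decodability forces $z=x^{(l)}$, and this holds for every $l$. Hence $z\in\setc$ if and only if all $x^{(l)}$ are equal. Over $\field_2$, the indicator of this event is
\begin{align}
\prod_{i=1}^t\Bigl(1+\sigma_i+\sum_{l=1}^N\bigl(\Lambda x^{(l)}_{J_l}\bigr)_i\Bigr).\label{eq:poly}
\end{align}
This is a polynomial of degree at most $t$ in $N$ groups of binary variables. As group $l$, we may use either the $t$ bits of $\Lambda x^{(l)}_{J_l}$ or the $m|J_l|$ bits of $x^{(l)}_{J_l}$.

Suppose each group has at most $d$ variables. Expand \eqref{eq:poly} into multilinear monomials. Each monomial has degree at most $t/N$ in some group, and we collect the monomials according to their factor in such a group. By Lemma~\ref{lem:slice} and \eqref{eq:binom},
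\begin{align}
|\sets'|\leq N\sum_{i\leq t/N}\binom di\leq N\,2^{d\,\bar{\mathbb H}_2(t/(Nd))}.
\end{align}
With \eqref{eq:subset}, the choices $d=t$ and $d=m\lceil n/N+n^{2/3}\rceil$ give the two bounds in \eqref{eq:binary converse}. This proves Proposition~\ref{prop:binary converse}.

\subsection{Achievable Rates for Binary Codes}
\label{sec:proof binary}
Split each label into a tag of $c=\lceil\log(K+1)\rceil$ bits and a payload of $d=m-c$ bits. With the vectors of Lemma~\ref{lem:sumfree}, let $\setb$ consist of the labels with tag $l$ and payload $z_{l,i}$, for all $l$ and $i$, and the label with tag $0$ and payload $0$. Let $w$ be uniform on $\setb$.

A \emph{star} has $b_0$ positions, namely one center and $s$ groups of $K-1$. Checks fix the tag of the center to $1$ and the tags in each group to $2,\dotsc,K$. For each group, $d$ further checks require that its payloads and the payload of the center sum to zero. By \eqref{eq:sumfree}, a star has exactly $L$ solutions with entries in $\setb$, and any one of its symbols determines the solution.

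Form a block of length $b$ from $j$ stars and $b-jb_0$ idle positions, whose tags are fixed to $0$. There are at most $jsd+bc$ checks, and
\begin{align}
\miop(X^b;Y^b)=j(1-\epsilon^{b_0})\log L,\qquad\entop(X^b|Y^b)=j\epsilon^{b_0}\log L.
\end{align}
Put $\tau=j/b$ and let $m\to\infty$. By Proposition~\ref{prop:inner}, we achieve
\begin{align}
\frac Rm\to\tau(1-\epsilon^{b_0})\hb(1/K),\qquad\frac rm\leq\tau\bigl(s+\epsilon^{b_0}\hb(1/K)\bigr)+o(1).
\end{align}
Any positive rational $\tau\leq\min\{1/b_0,\rho/(s+\hb(1/K))\}$ is admissible and gives $r/m\leq\rho$ for large $m$. This proves \eqref{eq:binary}.

For the lower bound in \eqref{eq:binary limit}, take $s=1$ and $K=\lfloor1/(u\log(1/u))\rfloor$. As $u\to0$, we have $K\to\infty$, $K\gamma\to0$, and $K\rho\to0$. The minimum in \eqref{eq:binary} is then $(1-o(1))\rho$, and
\begin{align}
(1-\epsilon^K)\hb(1/K)=(1+o(1))\,K\gamma\cdot\frac{\log K}K=(1+o(1))\,\gamma\log\frac1u.\label{eq:choice}
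\end{align}
For the upper bound, take $N=\lfloor1/\gamma\rfloor$ in \eqref{eq:binary converse}. The two terms are $(1+o(1))\gamma\rho\log(1/\gamma)$ and $(1+o(1))\gamma\rho\log(1/\rho)$. This proves Proposition~\ref{prop:binary}.

\subsection{Binary Erasure Channel}
\label{sec:proof bec}
In both parts, $w(1)=\alpha$ with $0<\alpha<1/2$. The decoder then selects the lightest code word that agrees with the unerased bits.

\emph{Part (a).} Let $\theta=1-2\alpha$, and use the single inner check $x_1+\dotsb+x_b=1$. It holds with probability $(1-\theta^b)/2$ under $w^b$. By symmetry, $\kappa=\expop_\mu[-\log w(X_i)]$ does not depend on $i$. With $J$ the set of unerased positions,
\begin{align}
\entop(X^b)=b\kappa-1+\log(1-\theta^b),\qquad\miop(X^b;Y^b)=\gamma b\kappa-\expop\idop(\mu_J\Vert w^{|J|}).\label{eq:parity}
\end{align}
The marginal of $\mu$ on $J$ satisfies
\begin{align}
\frac{\mu_J(x_J)}{w^{|J|}(x_J)}=\frac{1-(-1)^{\sum_{i\in J}x_i}\,\theta^{b-|J|}}{1-\theta^b}.
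\end{align}
The divergence is at most $\log e$ times the variance of this ratio under $w^{|J|}$. Hence
\begin{align}
\expop\idop(\mu_J\Vert w^{|J|})\leq\log e\cdot\frac{\expop[\theta^{2(b-|J|)}]}{(1-\theta^b)^2}=\log e\cdot\frac{(\gamma+\epsilon\theta^2)^b}{(1-\theta^b)^2}.\label{eq:chi}
\end{align}
The pair \eqref{eq:inner} has $b(R+r)=1+\entop(X^b)$. By \eqref{eq:parity} and \eqref{eq:chi},
\begin{align}
b(\epsilon R-\gamma r)=\miop(X^b;Y^b)-\gamma\bigl(1+\entop(X^b)\bigr)\geq\log e\cdot\Bigl[\gamma\theta^b-\frac{(\gamma+\epsilon\theta^2)^b}{(1-\theta^b)^2}\Bigr].\label{eq:gain}
\end{align}
Now
\begin{align}
\theta-(\gamma+\epsilon\theta^2)=(1-\theta)(\epsilon\theta-\gamma)
\end{align}
is positive for $0<\alpha<1-\frac1{2\epsilon}$. On any compact subinterval of this range, \eqref{eq:gain} is positive for all sufficiently large $b$, so that $R>\gamma r/\epsilon$.

The redundancy $r$ is continuous in $\alpha$. Since $\kappa\to\hb(\alpha)$, it tends to $\epsilon\hb(\alpha)$ as $b\to\infty$, by \eqref{eq:parity} and \eqref{eq:chi}. By the intermediate value theorem, every redundancy strictly between $0$ and $\epsilon\hb(1-\frac1{2\epsilon})=\epsilon\hb(\frac1{2\epsilon})$ is attained by such a pair. The second sentence of (a) now follows from Proposition~\ref{prop:converse}.

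\emph{Part (b).} The upper bound is the first term of \eqref{eq:binary converse} with $N=\lfloor1/\gamma\rfloor$. For the lower bound, use $b=KL$ bits $x_{l,i}$ indexed like the vectors of Lemma~\ref{lem:sumfree}, and the $K+d$ checks
\begin{align}
\sum_{i=1}^Lx_{l,i}=1\quad(l=1,\dotsc,K),\qquad\sum_{l,i}x_{l,i}z_{l,i}=0.
\end{align}
Every solution has weight at least $K$. By \eqref{eq:sumfree}, there are exactly $L$ solutions of weight $K$, each with ones at $(1,i),\dotsc,(K,i)$ for a common $i$. As $\alpha\to0$, $\mu$ tends to the uniform distribution on these words. A single unerased one identifies the word, so in the limit $\miop(X^b;Y^b)\geq(1-\epsilon^K)\log L$ and $\entop(X^b|Y^b)\leq\log L$. By Proposition~\ref{prop:inner} and continuity,
\begin{align}
\sup_{r>0}\frac{R^*(r)}r\geq\frac{(1-\epsilon^K)\log L}{K+d+\log L}\ \xrightarrow{d\to\infty}\ \frac{(1-\epsilon^K)\hb(1/K)}{1+\hb(1/K)}.
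\end{align}
Choosing $K$ as in \eqref{eq:choice} with $u=\gamma$ completes the proof of Proposition~\ref{prop:bec}.

\end{document}
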